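# How Smooth Must a Model Be for the EM Algorithm to Reach a Stationary Point?

Claude

*Autonomous unpublished manuscript*

Wu (1983) proved that interior limit points of the EM algorithm are stationary when the E-step function $Q$ is jointly continuous. He asserted that this covers every curved exponential family with compact parameter space. We show that the assertion fails if the family may touch the boundary of its natural parameter space. For censored samples from a family whose natural parameter runs over an ellipse, EM converges from an interval of starting values to a point where the log-likelihood is smooth and has nonzero derivative.

We then find exactly how much smoothness can replace the continuity of $Q$. Suppose that the $n$th derivative of the complete-data density in the parameter is locally bounded by $B(x)A^n\mu_1\cdots\mu_n$, with $B$ integrable and $\mu_n/n$ nondecreasing. Interior limit points are stationary (a) in all such curved exponential families if and only if $\sum 1/\mu_n=\infty$, and (b) in all such models if and only if $\liminf_n\sum_{\log n<j\le n}1/\mu_j>0$. The counterexamples for (a) and (b) have a quadratic log-likelihood and a finite $Q$.

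*Key words and phrases.* EM algorithm, curved exponential family, stationary point, Denjoy–Carleman class.

## 1. Introduction

The usual convergence guarantee for the EM algorithm of Dempster, Laird and Rubin (1977) is Theorem 2 of Wu (1983). Apart from standing assumptions on the likelihood, it has one hypothesis, his condition (10): $Q(\psi\mid\phi)$ is continuous in $(\psi,\phi)$. Its main application, announced in his abstract, is to exponential families whose parameter lies in a compact submanifold of the natural parameter space.

Wu's theorem is correct. So is the application when the submanifold lies in the *interior* of the natural parameter space, as it does in a regular family. But compactness alone does not make $Q$ continuous, and Theorem 1 below shows that the conclusion can then fail.

It is natural to ask whether the statistician's customary regularity condition, domination of the derivatives of the density, restores the conclusion. Theorems 2 and 3 give the exact answer on the Denjoy–Carleman scale. Dominated derivatives of all orders are not enough. Dominated analyticity is enough, even when $Q$ is nowhere continuous. For exponential families the dividing line is quasi-analyticity. For general models it is a strictly stronger condition.

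Later general results keep assumptions that exclude this difficulty. Vaida (2005) and Razaviyayn, Hong and Luo (2013) assume a continuous surrogate function. Kunstner, Kumar and Schmidt (2021) assume a steep family and compact level sets. Noll (preprint) studies convergence of the iterates under definability assumptions.

The known failures of stationarity have other causes. EM can stall when the support depends on the parameter (Flury and Zoppè, 2000). Weiszfeld's iteration can stop where its objective is not differentiable (Kuhn, 1973). Bregman methods can linger near nonstationary boundary points for any finite time (Chen, Li and So, 2024). In our examples the densities are positive, $Q$ is finite, the likelihood is infinitely differentiable, and the limit is interior to the model's parameter set. We know of no earlier example of this kind, and no earlier version of either threshold.

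Let the complete data $x$ have density $f(x\mid\phi)$, where $\phi$ ranges over a set $\Omega\subset R^r$, or over a manifold read in local coordinates. We observe only that $x\in\mathcal X(y)$. Put

$$g(\phi)=\int_{\mathcal X(y)}f(x\mid\phi)\,dx,\qquad L=\log g,\qquad k_\phi=f(\cdot\mid\phi)/g(\phi),$$

$$Q(\psi\mid\phi)=\int_{\mathcal X(y)}k_\phi\log f(x\mid\psi)\,dx,\qquad K(\phi,\psi)=\int_{\mathcal X(y)}k_\phi\log\frac{k_\phi}{k_\psi}\,dx\in[0,\infty].$$

When $Q$ is finite, $Q(\psi\mid\phi)-Q(\phi\mid\phi)=L(\psi)-L(\phi)-K(\phi,\psi)$. We therefore call $\{\phi_p\}$ an *EM sequence* if $L(\phi_0)>-\infty$ and $\phi_{p+1}$ is a global maximizer of $L(\psi)-K(\phi_p,\psi)$. This is the proximal form of Chrétien and Hero (2000), and it makes sense even when $Q$ is not finite. It gives

$$K(\phi_p,\phi_{p+1})\le L(\phi_{p+1})-L(\phi_p),\tag{1}$$

$$L(\phi_{p+1})\ge L(\psi)-K(\phi_p,\psi)\quad\text{for all }\psi.\tag{2}$$

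Since $a\log(a/b)\ge-b$, every measurable $J\subset\mathcal X(y)$ satisfies

$$K(\phi,\psi)\ge\int_J k_\phi\log(k_\phi/k_\psi)\,dx-1.\tag{3}$$

Section 2.1 gives the explicit counterexample. Sections 2.2 and 2.3 establish the two thresholds, and Section 3 is a summary.

## 2. Does EM reach a stationary point?

Because the M-step is global, $K(\phi,\cdot)$ need only be small on average.

**Lemma 1.** *Let $\phi^*$ be an interior limit point of an EM sequence, and let $L$ be continuously differentiable near $\phi^*$. Suppose that there are $C,h_0>0$ with*

$$\frac1h\int_0^hK(\phi,\phi+tv)\,dt\le Ch^{3/2}\tag{4}$$

*for all unit vectors $v$, all $h\le h_0$ and all $\phi$ near $\phi^*$. Then $DL(\phi^*)=0$.*

**Proof.** The values $L(\phi_p)$ increase to $L(\phi^*)$. Average (2) over $\psi=\phi_p+tv$, $0\le t\le h$, and pass to the limit along a subsequence. This gives $L(\phi^*)\ge h^{-1}\int_0^hL(\phi^*+tv)\,dt-Ch^{3/2}$. Letting $h\to0$, we get $DL(\phi^*)v\le0$ for every $v$. □

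In particular, a local bound $K(\phi,\psi)\le C\|\psi-\phi\|^2$ suffices.

### 2.1 *Is a compact parameter space enough?*

Consider the densities on the real line

$$e^{-P_\theta(x)}/a(\theta),\qquad P_\theta(x)=x^6(\cos\theta-x\sin\theta)^2,\qquad\theta\in R/\pi Z.\tag{5}$$

They form a curved exponential family with statistic $(x^6,x^7,x^8)$. The natural parameter $(-\cos^2\theta,\sin2\theta,-\sin^2\theta)$ traces an ellipse in the natural parameter space. Every point of the ellipse except $\theta=0$ is interior to that space.

**Theorem 1.** *In an independent sample from (5), let $x_1,\dots,x_m$ be observed exactly, and let $l\ge1$ further values be known only to satisfy $|x|>c$. Suppose that $T=\sum x_i^7\ne0$. Then $Q$ is finite, $L$ is infinitely differentiable on the whole circle, and $L'(0)=2T\neq0$. There is $\delta>0$ such that every EM sequence with $|\theta_0|\le\delta$ and $\theta_0T<0$ converges to $0$.*

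The cause is a narrow second mode at $x=\cot\theta$. Its mass vanishes as $\theta\to0$, but its contribution to $Q$ does not. Such escaping modes are familiar in maximum entropy moment problems (Junk, 1998).

**Proof.** Each density in (5) has all moments, so $Q$ is finite. With $a_c(\theta)=a(\theta)-\int_{-c}^ce^{-P_\theta}dx$,

$$L(\theta)=-\sum_iP_\theta(x_i)+l\log a_c(\theta)-(m+l)\log a(\theta).$$

Smoothness is in question only for $a$ at $0$. Rescaling $x$ gives

$$a(\theta)=(\cos\theta)^{-1/3}\int e^{-u^6(1-\tau u)^2}du,\qquad\tau=(\cos\theta)^{-1/3}\tan\theta .$$

Let $\chi$ be smooth, supported in $(0.8,1.2)$, and equal to $1$ near $1$. The part of the integral weighted by $1-\chi(\tau u)$ is smooth in $\tau$ by dominated convergence, since $|1-\tau u|$ is bounded below there. In the remaining part substitute $v=\tau u$ and then $v^3(v-1)=\tau^3z$, noting that $v^3(v-1)$ has positive derivative for $v>3/4$. That part becomes $\tau^2\int\rho(\tau^3z)e^{-z^2}dz$, with $\rho$ smooth and compactly supported. Hence $L$ is smooth. Since $a$ and $a_c$ are even, $L'(0)=2T$.

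For small $\theta\ne0$, let $J=\{x:|x-\cot\theta|\le\theta^2\}$. On $J$ we have $|x|>c$ and $P_\theta\le2$. The divergence $K$ is $l$ times that of one censored value, so (3) gives

$$K(\theta,\psi)\ge c_1\theta^2\min_JP_\psi-C_1\quad\text{for all }\psi,$$

with positive constants $c_1,C_1$. Write the minimizing point as $\cot\gamma$, where $\gamma=\theta+O(\theta^4)$. Since $P_\psi(\cot\gamma)=\cot^6\gamma\,\sin^2(\gamma-\psi)/\sin^2\gamma$,

$$K(\theta,\psi)\ge c_2\theta^{-6}\sin^2(\gamma-\psi)-C_1 .$$

As $L$ is bounded, (1) now gives $|\theta_{p+1}-\theta_p|\le C|\theta_p|^3$ on the circle whenever $\theta_p$ is small and nonzero.

By symmetry assume $T>0$. Take $\delta$ so small that this bound applies, $C\delta^2<1$, and $L'>0$ on $[-2\delta,0]$. If $\theta_p\in[-\delta,0)$, then $\theta_{p+1}\in(2\theta_p,0)$. Also $\theta_{p+1}\ge\theta_p$, because $L$ cannot decrease. So the sequence increases to a limit in $[-\delta,0]$. Near a negative point the natural parameter is interior, so $K$ is smooth and $K=O((\psi-\theta)^2)$. Lemma 1 therefore excludes a negative limit. □

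### 2.2 *How much smoothness replaces the continuity of Q?*

The densities (5) have no integrable majorant near $\theta=0$. We now require such majorants for all derivatives. Fix

$$1=\lambda_1\le\lambda_2\le\cdots,\qquad\mu_n=n\lambda_n,\qquad M_n=\mu_1\cdots\mu_n,\qquad M_0=1 .$$

A model is *of class $M$* if every interior point of $\Omega$ has a neighborhood on which, for some constant $A$ and integrable $B$,

$$\|D^n_\phi f(x\mid\phi)\|\le B(x)A^nM_n\quad\text{for all }x\text{ and all }n\ge0.\tag{6}$$

Bounded $\lambda_n$ corresponds to analyticity, and $\lambda_n=n^s$ with $s>0$ to a Gevrey class. Under (6), $g$ is smooth. It is positive at any interior limit point of an EM sequence, so $L$ is smooth near that point.

Our remaining counterexamples have a common form. Call a model with $\Omega=[-4,4]$ and positive densities, together with an observation, a *trap* if

- $L(\theta)=-(\theta-1)^2/2+\text{const}$;
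- for every $\theta$, $Q(\psi\mid\theta)$ is finite and infinitely differentiable in $\psi$;
- every EM sequence started in $[-1,0)$ converges to $0$, where $L'=1$.

**Theorem 2.** *Consider the condition*

$$\liminf_{n\to\infty}\sum_{\log n<j\le n}\frac1{\mu_j}>0.\tag{7}$$

(a) *If (7) holds, then in every model of class $M$ all interior limit points of EM sequences are stationary.*

(b) *If (7) fails, there is a trap of class $M$.*

Part (a) does not follow from Wu's theorem. Let $r_1,r_2,\dots$ list the rationals in $[-4,4]$. Let a missing variable equal $i\ge1$ with probability $2^{-i}(\theta-r_i)^2/100$, and $0$ otherwise. These probabilities satisfy (6) with $\lambda_n=1$, yet $K(\theta,\psi)=\infty$ at every rational $\psi\ne\theta$.

Write $\Delta(a,b)=a\log(a/b)-a+b$. The next lemma combines the inequality of Glaeser (1963) with the method of Bang (1953). Nazarov, Sodin and Volberg (2004) use Bang's method to prove related Remez-type inequalities.

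**Lemma 2.** *Assume (7). There are $C,h_0>0$ such that every $u\ge0$ on $[-1,1]$ with $|u^{(n)}|\le M_n$ for all $n$ satisfies*

$$\frac1h\int_0^h\Delta(u(0),u(t))\,dt\le Ch^{3/2}\qquad(h\le h_0).$$

**Proof.** Constants depend only on $M$. Put $\varepsilon=u(0)$. Taylor's formula and $u(\pm\sqrt\varepsilon)\ge0$ give $|u'(0)|\le C\sqrt\varepsilon$. This also holds if $\varepsilon=0$, since $0$ is then a minimum. Hence $|u(t)-\varepsilon|\le C(h\sqrt\varepsilon+h^2)$ on $[0,h]$. If $\varepsilon\ge C_2h^2$ with $C_2$ large, then $u\ge\varepsilon/2$ there, and $\Delta\le(u-\varepsilon)^2/u=O(h^2)$. If $\varepsilon=0$, then $\Delta=u=O(h^2)$.

There remains the case $0<\varepsilon<C_2h^2$, in which $\Delta\le Ch^2+\varepsilon\log(1/u)$. Put

$$q=\lceil\log(1/\varepsilon)\rceil,\qquad n=\lfloor e^{q/8}\rfloor.$$

Both are large if $h_0$ is small. It suffices to show that $\log(1/u)$ has mean $O(n^2)$ on $[0,h]$, because $\varepsilon n^2=O(\varepsilon^{3/4})=O(h^{3/2})$.

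For large $q$ and some $c_0>0$,

$$\sum_{j=q+2}^n1/\mu_j\ge c_0,\qquad\log\mu_{n+1}=O(n).\tag{8}$$

The first bound is clear if $\lambda_j$ is bounded. Otherwise the terms with $\log n<j\le q+1$ have sum $o(1)$, and the bound follows from (7). For the second, the sum in (7) at $N=\lceil e^{n+1}\rceil$ is at most $N/\mu_{n+1}$.

Define the continuous function

$$\beta(t)=\max_{j\ge0}e^{-j}|u^{(j)}(t)|/M_j .$$

Then $\beta(0)\ge e^{-q}$. Where $\beta\ge e^{-k}$, only indices $j\le k$ can attain the maximum, and each of these terms changes at rate at most $e\mu_{k+1}\beta$. So $\beta$ needs time at least $1/(e\mu_{k+1})$ to fall from $e^{1-k}$ to $e^{-k}$. By (8), $\beta\ge e^{-n}$ on $[0,h_0]$ if $h_0\le c_0/e$.

Thus at each point of $[0,h]$ some $j\le n$ has $|u^{(j)}|\ge e^{-n}M_j$. Within distance $d=e^{-n}/(2\mu_{n+1})$ of that point, $|u^{(j)}|\ge e^{-n-1}$. Note that $d\le\varepsilon\le h$ and $\log(1/d)=O(n)$. Divide $[0,h]$ into intervals $J$ of length between $d/2$ and $d$. On each, $|u^{(j)}|\ge e^{-n-1}$ for some $j\le n$. If $j=0$, then $\log(1/u)\le n+1$ on $J$.

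If $j\ge1$, we use the standard sublevel set argument (see Carbery, Christ and Wright, 1999). Suppose that $\{t\in J:u\le e^{-s}\}$ has measure $w>0$. It contains $j+1$ points with consecutive gaps at least $w/j$. The divided difference of $u$ at these points gives $e^{-n-1}\le e^{-s}(2j/w)^j$. For $s\ge n+1$ it follows that

$$w/|J|\le(4n/d)\,e^{(n+1-s)/n}.$$

Integrating over $s$, and using $w/|J|\le1$, we find that the mean of $\log(1/u)$ on $J$ is at most $2n+1+n\log(4n/d)=O(n^2)$. □

**Proof of Theorem 2(a).** Let $\phi$ be near the limit point and let $v$ be a unit vector. After enlarging $A$, Lemma 2 applies to $u(t)=f(x\mid\phi+tv/A)/B(x)$ for every $x$ with $B(x)>0$. Moreover

$$\int_{\mathcal X(y)}\Delta\{f(x\mid\phi),f(x\mid\psi)\}\,dx=g(\phi)K(\phi,\psi)+\Delta\{g(\phi),g(\psi)\}\ge g(\phi)K(\phi,\psi).$$

Multiply the bound of Lemma 2 by $B(x)$ and integrate. This gives (4), and Lemma 1 applies. □

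For the constructions we use a norm of the type studied by Dales and Davie (1973),

$$\|u\|_M=\sum_{n\ge0}\frac{\sup|u^{(n)}|}{2^nM_n},$$

with the supremum taken over the interval under discussion. It is submultiplicative, by Leibniz's rule and $\binom nkM_kM_{n-k}\le M_n$. If $|u^{(n)}|\le CM_n$ for all $n$, then $\|u\|_M\le2C$.

For $i\ge1$ put $I_i=[-2^{1-i},-2^{-i}]$ and $I_i^*=[-2^{2-i},-2^{-i-2}]$.

**Lemma 3.** *Suppose that positive functions $v_i$ on $[-4,4]$ and numbers $N_i\ge2$, $i\ge1$, satisfy*

(i) $\|v_i\|_M\le2^{-i-1}$;

(ii) $v_i(\theta)\log\{v_i(\theta)/v_i(\psi)\}\ge8$ *for $\theta\in I_i$ and $\psi\ge0$;*

(iii) $v_i\le N_i^{-i}$ *outside $I_i^*$, and $|(\log v_i)^{(n)}|\le C_nN_i^{n+1}$ everywhere for $n\ge0$, with $C_n$ independent of $i$.*

*Put $v_0=1$ and $Z=\sum_{i\ge0}v_i$. Let $x=(y,z)$, where $y\sim N(\theta,1)$ and, independently, $z=i$ with probability $k_i(\theta)=v_i(\theta)/Z(\theta)$. If $z$ is missing and $y=1$, the model is a trap of class $M$.*

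**Proof.** The log-likelihood has the required form. By (i), $\|Z-1\|_M\le1/2$, so $\|1/Z\|_M\le2$ and $\sum\|k_i\|_M\le3$. By Cauchy's estimate, the $n$th derivative of the normal density in $\theta$ is at most $n!B_0(y)$, with $B_0$ integrable. Leibniz's rule now gives (6).

We have $Q(\psi\mid\theta)=L(\psi)+\sum_ik_i(\theta)\log k_i(\psi)$. Fix $\varepsilon>0$. By (iii), the series and each of its $\psi$-derivatives converge uniformly over all $\psi$ and all $\theta\notin(-\varepsilon,0)$. So $Q$ is finite and smooth in $\psi$. Since $K(\theta,\cdot)$ is nonnegative and vanishes at $\theta$, it also follows that $K(\theta,\psi)\le C_\varepsilon(\psi-\theta)^2$ for $-2\le\theta\le-\varepsilon$.

Let $\theta\in I_i$ and $\psi\ge0$. Since $1\le Z\le3/2$ and $v_i\le1/4$, (ii) and (3) give $K(\theta,\psi)>4$. But $L(\psi)-L(\theta)\le2$, so (1) forbids a step from $\theta$ to $\psi$. A sequence started in $[-1,0)$ therefore stays there and increases. Lemma 1 excludes a negative limit. □

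**Proof of Theorem 2(b).** We adapt the classical construction of cutoff functions by repeated averaging (Hörmander, 1983, Section 1.3). Since (7) fails, $\lambda_n\to\infty$.

Fix $i$ and put $\delta=2^{-i-3}$. Let $N$ be large, taken from a subsequence along which the sum in (7) tends to $0$. Put $q=\lfloor(\delta/8)\log N\rfloor$. The terms $1/\mu_j$ with $q<j\le\log N$ have sum $O(1/\lambda_q)$ as $N\to\infty$. So we may assume $\sum_{q<j\le N}1/\mu_j\le\delta$.

Let $U_j$ be uniform on $[-h_j,h_j]$, where $h_j=\delta/q$ for $j\le q$ and $h_j=1/\mu_j$ for $q<j\le N$. Let $Y$ be normal with mean $0$ and variance $1/N$, all these variables being independent. Define

$$u(\theta)=\Pr\{\operatorname{dist}(\theta+U_1+\dots+U_N+Y,\ I_i)\le3\delta\}.$$

Since $\sum h_j\le2\delta$, we have $u\ge1/2$ on $I_i$ for large $N$. Also $u\le e^{-\delta^2N/2}$ at distance at least $6\delta$ from $I_i$, and hence outside $I_i^*$.

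To bound $u^{(n)}$, put one derivative on each uniform density in turn. The $j$th costs a factor $1/h_j$. The first $k\le q$ derivatives thus cost $(q/\delta)^k\le e^{q/\delta}k!\le N^{1/8}M_k$, and each later one costs $\mu_j$. If $n=N+k$, put the last $k$ derivatives on the normal density. By the $L^2$ norm of the Hermite polynomials, these cost at most $(N^kk!)^{1/2}\le\mu_{N+1}\cdots\mu_{N+k}$. Hence $|u^{(n)}|\le N^{1/8}M_n$ for all $n$.

Take $v_i=N^{-1/4}u$ and $N_i=N\geq 2^i$. Then $\|v_i\|_M\le2N^{-1/8}$, and the left side of (ii) is at least $\frac12N^{-1/4}(\delta^2N/2-\log2)$. So (i), (ii) and the first part of (iii) hold for large $N$.

Finally, $u$ is the convolution of the density of $Y$ with a positive measure on $[-2,0]$ of mass at least $2^{-i}$. Thus $|\log u|\le CN$ on $[-4,4]$. Up to a constant, $\log u(\theta)+N\theta^2/2$ is the cumulant generating function, at $N\theta$, of a law on $[-2,0]$. Its $n$th derivative is therefore at most $C_nN^n$ in absolute value. This completes (iii), and Lemma 3 applies. □

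### 2.3 *How much smoothness does a curved exponential family need?*

Now let $f(x\mid\phi)=b(x)\exp\{\eta(\phi)^Tt(x)\}/a(\phi)$, with $t$ finite-dimensional.

**Theorem 3.** (a) *If $\sum1/\mu_n=\infty$, then in every curved exponential family of class $M$ all interior limit points of EM sequences are stationary.*

(b) *If $\sum1/\mu_n<\infty$, there is a trap of class $M$ which is a curved exponential family. Its natural parameter runs over a smooth compact arc embedded in $R^5$.*

Here "interior" refers to $\Omega$. The point $\eta(\phi^*)$ may lie on the boundary of the natural parameter space.

We use the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8) in the following form. Suppose that $M_n/M_{n-1}$ is nondecreasing and $\sum M_{n-1}/M_n=\infty$. If $|u^{(n)}|\le CA^nM_n$ on an interval, and $u$ vanishes with all its derivatives at one point, then $u=0$.

**Proof of (a).** Work on a ball about the limit point $\phi^*$ on which (6) holds. Let $V$ be the span of the constants and the functions $\log f(x\mid\cdot)$ with $b(x)>0$. It is finite-dimensional.

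Suppose that $\ell=c_0+\sum c_i\log f(x_i\mid\cdot)\in V$ has all derivatives of positive order zero at $\phi^*$. On a line through $\phi^*$, the function $\ell'\prod_if(x_i\mid\cdot)$ has $n$th derivative bounded by $CA_1^nM_{n+1}$, by Leibniz's rule. It vanishes to infinite order at $\phi^*$, so it is zero. Hence $\ell$ is constant.

By finite dimension, there is therefore an $N$ such that

$$|\ell|_V=\max_{1\le j\le N}\|D^j\ell(\phi^*)\|$$

is a norm on $V$ modulo constants. On a small ball $U$ about $\phi^*$,

$$\max_{1\le j\le N}\|D^j\ell(\phi)\|\ge|\ell|_V/2,\qquad\|D^j\ell(\phi)\|\le C_j|\ell|_V\quad(j\ge1).\tag{9}$$

We claim that, on the concentric ball of half the radius,

$$f(x\mid\phi)\,|\log f(x\mid\cdot)|_V\le CB(x).\tag{10}$$

If not, there are $\ell_k=\log\{f(x_k\mid\cdot)/B(x_k)\}$ and points $\phi_k$ with $e^{\ell_k(\phi_k)}|\ell_k|_V\to\infty$. Since $\ell_k\le0$, we have $|\ell_k|_V\to\infty$. Define $\rho_k$ by $1/\rho_k=\max_{1\le j\le N}\|D^j\ell_k(\phi_k)\|^{1/j}$. By (9), $\rho_k\to0$ and eventually $|\ell_k|_V\le2\rho_k^{-N}$.

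Put $P_k(z)=\ell_k(\phi_k+\rho_kz)-\ell_k(\phi_k)$. Its derivatives at $0$ of orders $1,\dots,N$ have maximum norm $1$, and $D^{N+1}P_k=O(\rho_k)$ on bounded sets. So a subsequence converges locally in $C^N$ to a nonconstant polynomial $P$. By (6),

$$\|D^Ne^{P_k}\|\le A^NM_N\,\rho_k^N\,e^{-\ell_k(\phi_k)}\le\frac{2A^NM_N}{e^{\ell_k(\phi_k)}|\ell_k|_V}\to0 .$$

Then $e^P$ is a polynomial, which is impossible. This proves (10).

Now expand $\log f(x\mid\psi)$ about $\phi$ to first order and integrate against $k_\phi$. The linear term gives $DL(\phi)(\psi-\phi)$. By (9) and (10) the remainder is $O(\|\psi-\phi\|^2)$. Hence $K(\phi,\psi)=O(\|\psi-\phi\|^2)$, and Lemma 1 applies. □

For (b), all the functions $\log v_i$ of Lemma 3 must lie in one finite-dimensional space. We therefore need to control a function and its exponential at the same time. One tool is

$$\|e^{-W}\|_M\le e^{-\inf W}E(\|W\|_M),\qquad E(s)=\sum_{l\ge0}s^l/M_l.\tag{11}$$

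To see this, put $m_n=\lambda_1\cdots\lambda_n$. If $k_1,\dots,k_l\ge1$ have sum $n$, then $m_{k_1}\cdots m_{k_l}\le m_n/m_l$, since $\lambda_1=1$ and $\lambda_j$ is nondecreasing. Insert this in Faà di Bruno's formula and sum over $n$ to get (11). When $\sum1/\mu_n<\infty$ we have $\lambda_n\to\infty$, so $E(s)=e^{o(s)}$.

**Lemma 4.** *Let $\sum1/\mu_n<\infty$ and $\delta>0$. There is a constant $C$ with the following property. For arbitrarily large $\Lambda$ there is a smooth $F:R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$, such that*

$$\|F\|_M\le C,\qquad\|e^{-\Lambda^2F^2}\|_M\le C.$$

**Proof.** *Step 1: widths.* Let $q$ range over the powers of $2$. We choose $d_q$ with $\sum d_q<\infty$, $\frac12\le d_{2q}/d_q\le2$, and

$$n!\,d_q^{-n}\le e^{q/2}M_n\ \ (n\ge0),\qquad d_q\ge1/q,\qquad q/(d_q\lambda_{2^q})\to0.\tag{12}$$

The first requirement says that $d_q\ge\sup_ne^{-q/(2n)}b_n$, where $b_n=m_n^{-1/n}$ is nonincreasing. Carleman's inequality gives $\sum b_n/n\le\sum M_n^{-1/n}\le e\sum1/\mu_n$, so $\sum_lb_{2^l}<\infty$. For $q=2^i$ the supremum is at most $b_{2^i}+\sum_{l<i}\exp(-2^{i-l-2})b_{2^l}$, which is summable in $i$.

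Two applications of Cauchy condensation give $\sum_qq/\lambda_{2^q}<\infty$. So all of (12) can be met by a summable sequence. Replacing $d_{2^i}$ by the larger number $\sum_l2^{-|i-l|}d_{2^l}$ secures the ratio condition.

*Step 2: an entire function.* Fix a large $q_0$ with $40\sum_{q\ge q_0}d_q\le\delta/3$. For any larger $q_1$, lay adjacent intervals, called blocks, in $[\delta/3,2\delta/3]$. Their labels, from left to right, are

$$q_0,\ 2q_0,\ 4q_0,\dots,q_1,\ q_1,\dots,4q_0,\ 2q_0,\ q_0.$$

A block with label $q$ has length $20d_q$. If its center is $c$, its factor is

$$G(z)=1+(e^q-1)\,\Phi\{\sqrt q\,(z-c)/d_q\},$$

where $\Phi$ is the normal distribution function, extended to complex arguments. Let $W$ be the product of the factors. On the real line $W$ increases from $1$ to $\Lambda=\exp(\text{sum of the labels})$. Constants below do not depend on $q_1$.

Integration along a horizontal line gives $|\Phi(\xi+i\omega)|\le e^{\omega^2/2}\Phi(\xi)$. Suppose that $|\operatorname{Re}(z-c)|\ge\max(8d_q,4|\operatorname{Im}z|)$. Then $G(z)$ equals its limit on that side, $1$ or $e^q$, with relative error at most $e^{-29q}$.

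Let $t$ lie in a block with label $q$ and factor $G$. The center of any other block, with label $q'$, is at distance at least $\max(10d_{q'},5d_q)$ from $t$. So the last estimate applies to all other factors on the disc $|z-t|\le d_q$. There

$$W(z)=\Pi\,G(z)\{1+\varepsilon(z)\},\qquad|\varepsilon(z)|\le1/10,\tag{13}$$

where $\log\Pi$ is the sum of the preceding labels. The preceding labels have sum at least $q-q_0$, and so do the following ones.

*Step 3: derivatives.* On that disc $|G|\le e^{3q/2}$, so $|W|/\Lambda\le2e^{q_0-q/2}$. Cauchy's estimate and (12) give $|W^{(n)}(t)|/\Lambda\le CM_n$.

For $e^{-W^2}$ we use the smaller disc of radius $1/R$, where $R=200q/d_q$. The argument $\xi$ of $\Phi$ at $t$ has $|\xi|\le10\sqrt q$, and it moves by at most $1/(200\sqrt q)$ on this disc. Hence $|\Phi'|\le1.1\,\Phi'(\xi)$ there. Since $\Phi'(\xi)\le(1+|\xi|)\Phi(\xi)$, we get $|G(z)-G(t)|\le G(t)/10$. By (13), $\operatorname{Re}W^2\ge\Pi/2$. Therefore

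$$|(e^{-W^2})^{(n)}(t)|\le n!\,R^n\exp(-e^{q-q_0}/2).$$

If $q_0$ is large, (12) gives $1\le R\le\min(200q^2,\lambda_{2^q})$. Thus $n!R^n/M_n=\prod_{j\le n}(R/\lambda_j)\le(200q^2)^{2^q}$. Because $2<e$, the displayed bound is at most $CM_n$, uniformly in $q$.

If $t$ lies outside all blocks, use the disc of radius $d_{q_0}$. On it $W=1+\varepsilon$ to the left of the blocks and $W=\Lambda(1+\varepsilon)$ to the right, with $|\varepsilon|\le1/10$. Cauchy's estimate gives the same two bounds. On the left it also bounds $\|W\|_M$ itself.

*Step 4: cutoffs.* Since $\sum1/\mu_j<\infty$, the uniform variables in the proof of Theorem 2(b) can be taken with $N=\infty$ and $q$ large. The distribution function of their sum has finite norm, and it rises from $0$ to $1$ on as short an interval as we wish. Take such functions $\chi_1$ and $\chi_2$, rising within $[0,\delta/3]$ and $[2\delta/3,\delta]$ respectively. Put

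$$F=\chi_1(1-\chi_2)W/\Lambda+\chi_2.$$

Then $\|F\|_M\le C$. To bound $e^{-\Lambda^2F^2}$ we consider three ranges.

- For $t\le\delta/3$, $\Lambda F=\chi_1W$ has bounded norm, and (11) applies.
- In the middle third, $\Lambda F=W$, and Step 3 applies.
- For $t\ge2\delta/3$ we have $F\ge1/2$. Here (11) gives $e^{-\Lambda^2/4}E(C^2\Lambda^2)$, which is bounded in $\Lambda$.

Finally, $\Lambda\to\infty$ as $q_1\to\infty$. □

**Proof of Theorem 3(b).** Apply Lemma 4 with $\delta_i=2^{-i-2}$ to obtain $C_i\ge1$, and put $\gamma_i=2^{-i}/C_i$. Let $F_i$ correspond to a value $\Lambda_i$ chosen below. Define $\sigma_i(\theta)=\pm F_i(\operatorname{dist}(\theta,I_i))$, with the minus sign to the left of $I_i$ and the plus sign to the right. Form the two staircases

$$S_0=\sum_{i\text{ even}}\gamma_i\sigma_i,\qquad S_1=\sum_{i\text{ odd}}\gamma_i\sigma_i .$$

Both have norm at most $1$, whatever the $\Lambda_i$ are.

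The $\delta_i$-neighborhoods of the $I_i$ lie in $I_i^*$, and those of equal parity are disjoint. So $S_{i\bmod2}$ has a constant value $s_i$ on $I_i$. Put

$$w_i=(S_{i\bmod2}-s_i)^2/\gamma_i^2,\qquad v_i=8\Lambda_i^{-2}\exp(-\Lambda_i^2w_i).$$

Within distance $\delta_i$ of $I_i$ we have $w_i=F_i(\operatorname{dist}(\theta,I_i))^2$. Elsewhere $w_i\ge1$. Also $\|w_i\|_M\le4/\gamma_i^2$. Lemma 4 and (11) give

$$\|v_i\|_M\le8\Lambda_i^{-2}\{C_i+2e^{-\Lambda_i^2}E(4\Lambda_i^2/\gamma_i^2)\}.$$

The right side does not involve the other $\Lambda_j$, and it tends to $0$ as $\Lambda_i\to\infty$. So (i) of Lemma 3 holds for large $\Lambda_i$.

Condition (ii) holds because $w_i=0$ on $I_i$ and $w_i\ge1$ on $[0,4]$. For (iii) take $N_i=\Lambda_i^2/\gamma_i^2$. Then $|(\log v_i)^{(n)}|$ is at most $N_i$ times a constant depending only on $n$. Outside $I_i^*$ we have $v_i\le e^{-\Lambda_i^2}\le N_i^{-i}$ for large $\Lambda_i$.

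Lemma 3 now yields a trap of class $M$. Each $\log v_i$ is a linear combination of $1,S_0,S_0^2,S_1,S_1^2$. The model is therefore a curved exponential family with $\eta(\theta)=(\theta,S_0,S_0^2,S_1,S_1^2)$, which embeds $[-4,4]$ smoothly in $R^5$. □

## 3. Summary of conditions for stationarity

(i) A curved exponential family with compact parameter space, finite $Q$ and smooth likelihood can have EM sequences that converge to a nonstationary point. In the family (5) this happens for every sample with a censored value and $\sum x_i^7\ne0$.

(ii) Wu's assertion about interior limit points holds if the family stays in the interior of its natural parameter space. It also holds, without that restriction, if the densities satisfy (6) with $\sum1/\mu_n=\infty$. No larger class on this scale will do. In particular, no Gevrey class $\lambda_n=n^s$, $s>0$, suffices.

(iii) For general models, (6) can replace the continuity of $Q$ exactly when (7) holds. This includes bounded $\lambda_n$. It also includes $\lambda_n\asymp\log n\cdot\log\log n\cdots$ with any fixed number of factors, since the sum in (7) then tends to infinity.

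(iv) Condition (7) implies $\sum1/\mu_n=\infty$, but the converse is false. Let $\lambda_j=n_k^2$ for $n_k<j\le n_{k+1}$, where $n_1=1$ and $n_{k+1}>e^{n_k}$ is so large that these indices contribute at least $1$ to $\sum1/\mu_j$. At $n=\lceil e^{n_k}\rceil$ the sum in (7) is $O(1/n_k)$. In this class interior limit points are stationary in every curved exponential family, but not in every model.

(v) Strict concavity of the log-likelihood changes neither threshold. In the traps, $L$ is quadratic and $Q(\psi\mid\theta)$ is smooth in $\psi$ for every $\theta$. So in Wu's Corollary 1 on unimodal likelihoods, joint continuity of $\partial Q/\partial\psi$ cannot be weakened to smoothness in $\psi$ alone.

## References

BANG, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* **1** 137–152.

CARBERY, A., CHRIST, M. and WRIGHT, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12** 981–1015.

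CHEN, H., LI, J. and SO, A. M.-C. (2024). Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, revised 2026.

CHRÉTIEN, S. and HERO, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Trans. Inform. Theory* **46** 1800–1810.

DALES, H. G. and DAVIE, A. M. (1973). Quasianalytic Banach function algebras. *J. Funct. Anal.* **13** 28–50.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

FLURY, B. and ZOPPÈ, A. (2000). Exercises in EM. *Amer. Statist.* **54** 207–209.

GLAESER, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

JUNK, M. (1998). Domain of definition of Levermore's five-moment system. *J. Statist. Phys.* **93** 1143–1167.

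KUHN, H. W. (1973). A note on Fermat's problem. *Math. Programming* **4** 98–107.

KUNSTNER, F., KUMAR, R. and SCHMIDT, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*, PMLR **130**.

NAZAROV, F., SODIN, M. and VOLBERG, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. *Math. Scand.* **95** 59–79.

NOLL, D. Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

RAZAVIYAYN, M., HONG, M. and LUO, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* **23** 1126–1153.

VAIDA, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15** 831–840.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.
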